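# Difference-of-Convex Optimization under Random Linear Perturbations: Logarithmic Complexity and Generic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent methods for the difference-of-convex (DC) function $g-h-\langle w,\cdot\rangle$ on $\mathbb R^n$, where $g$ is proper, closed and convex, $h$ is finite and convex, and both may be nonsmooth. Suppose that $h$ is $L$-Lipschitz and that $w$ is uniform in a ball of radius $\sigma\le L$. We prove that, over all runs of the DC algorithm (DCA) with total decrease at most $\Delta$, the largest number of iterations that gain more than $\varepsilon$ has expectation at most $80(32L/\sigma)^n\lceil\log_2(\Delta/\varepsilon)\rceil$. Without perturbation, this number can be of order $\Delta/\varepsilon$. For worst-case starting points and small $\sigma/L$ and $\varepsilon$, the bound is sharp up to the values of its absolute constants. Without the Lipschitz assumption, we show that for almost every $w$ all bounded DCA sequences converge, and that they converge linearly if $g$ and $h$ are semialgebraic. For the difference of high-order Moreau envelopes of order $p\ge2$, with bounded iterates, descent with steps bounded by a multiple of the gradient has smoothed complexity of order $1/\varepsilon$. One additional subgradient of $h$ per iteration reduces this to $O(\log(1/\varepsilon))$.

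## 1 Introduction

We consider the family of DC problems

$$\min_{x\in\mathbb R^n}\ \varphi_w(x):=g(x)-h(x)-\langle w,x\rangle, \tag{1.1}$$

indexed by $w\in\mathbb R^n$. Part (a) of the following assumption holds throughout. Part (b) is used only where stated.

**Assumption 1 (Basic assumptions).**

**(a)** $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and convex, and $h:\mathbb R^n\to\mathbb R$ is convex.

**(b)** $h$ is $L$-Lipschitz, and $w$ is uniformly distributed in the ball of radius $\sigma\in(0,L]$ about the origin.

Put $g_w:=g-\langle w,\cdot\rangle$. The standard method for (1.1) is DCA [16], which starts from $x^0\in\operatorname{dom}g$ and iterates

$$\xi^k\in\partial h(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_x\{g_w(x)-\langle\xi^k,x\rangle\}. \tag{1.2}$$

Its worst-case rate is sublinear [1, 11]. Faster rates, and convergence of the iterates, are usually derived from a Łojasiewicz-type inequality together with smoothness or strong convexity of a component [1, 2, 14].

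A second approach smooths the two components separately and applies descent to the difference of their Moreau envelopes [18, 19]. Kabgani, Zamani and Ahookhosh [12] extended it to the difference of high-order Moreau envelopes (HOME-DC). They proved subsequential convergence of an inexact descent algorithm (IDEA) for orders $p\ge2$, and compared the approach numerically with DCA. This raises the question of how fast the two approaches are on typical problems, when nothing but convexity is known about the components.

We answer this question in the model of smoothed analysis [17], with a linear term as the only perturbation. The difficulty is visible in an example of [12], where one stationary point at a common kink of $g$ and $h$ produces a whole interval of critical points of the envelope. A linear perturbation does not separate such kinks, so the degeneracy persists for an open set of $w$.

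Existing perturbation results do not cover this situation. Drusvyatskiy, Ioffe and Lewis [7] assume semialgebraic data, and either use the narrower notion of limiting criticality or perturb the components separately. Cortild and Cartis [5] study smoothed complexity under random convex quadratic perturbations. Feng and Yuan [9] perturb the iterates of DCA to obtain directional stationarity of cluster points.

### 1.1 Contribution

**(i) A volume bound for nearly stationary values.** On average over $w$, the objective values at $\eta$-stationary points with bounded subgradients fill a set of length $O(\eta)$. The constant is explicit and does not depend on $g$ and $h$ (Theorem 4 and Corollary 5).

**(ii) Smoothed complexity and generic convergence of DCA.** Under Assumption 1(b), the smoothed complexity of DCA is logarithmic in the accuracy (Theorem 10). A matching lower bound holds for worst-case starting points (Theorem 13). For almost every $w$, every bounded DCA sequence has finite length. This needs no smoothness, strong convexity or Łojasiewicz inequality. For semialgebraic data the convergence is linear (Theorem 12).

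**(iii) Smoothed complexity of envelope descent.** Under Assumption 1(b), for $p\ge2$ and bounded iterates, exact IDEA with the prescribed step sizes of [12] has smoothed complexity of order $1/\varepsilon$ (Theorem 16). Using the lift of [12] as an algorithmic step makes the complexity logarithmic (Theorem 17).

The proof of Theorem 4 adapts the packing argument for Macbeath regions [15] of Ewald, Larman and Rogers [8]; see also [4]. Fu, Pokorný and Rataj [10] used the method of [8] to bound the size of the subdifferential graph of a DC function, and theirs is the closest geometric result that we know. Our version concerns approximate stationarity and objective values, in the spirit of Yomdin's quantitative Sard theorem for smooth maps [20]. This is the form needed to count iterations.

### 1.2 Organization

Section 2 fixes the notation, and Section 3 proves the volume bound. Section 4 treats DCA, and Section 5 treats descent on HOME-DC. Section 6 concludes.

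## 2 Preliminaries and Notation

The closed ball of radius $r$ about the origin is $\mathbf B_r$, and $|S|$ is the Lebesgue outer measure of $S$. The sets over which we integrate are projections of Borel sets and are therefore measurable. Each upper bound on an expected iteration count is proved by exhibiting a measurable majorant.

For a proper convex function $\psi$ with conjugate $\psi^*$, the *Fenchel gap* is

$$\mathcal F_\psi(x,\xi):=\psi(x)+\psi^*(\xi)-\langle\xi,x\rangle\ge0 .$$

It vanishes exactly when $\xi\in\partial\psi(x)$. We measure stationarity by

$$\mathcal G_w(x,\xi):=\mathcal F_g(x,\xi+w)+\mathcal F_h(x,\xi).$$

A point $x$ is *DC-stationary* if $\partial g_w(x)\cap\partial h(x)\ne\emptyset$, that is, if $\mathcal G_w(x,\xi)=0$ for some $\xi$. The set of these points is $\operatorname{Stat}(\varphi_w)$.

**Lemma 2 (Basic properties of the gap).**

**(a)** If $\mathcal G_w(x,\xi)<\infty$ for some $x$, then

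$$\varphi_w=h^*(\xi)-g^*(\xi+w)+\mathcal F_g(\cdot,\xi+w)-\mathcal F_h(\cdot,\xi). \tag{2.1}$$

In particular, $|\varphi_w(x)-\varphi_w(x')|\le\mathcal G_w(x,\xi)+\mathcal G_w(x',\xi)$ for $x,x'\in\operatorname{dom}g$.

**(b)** Let $\widetilde{\mathcal G}_w$ be the gap of the pair $(g+\frac12\|\cdot\|^2,\ h+\frac12\|\cdot\|^2)$, which has the same objective $\varphi_w$. Then, for all $x,\xi,\xi'$,

$$\widetilde{\mathcal G}_w(x,\xi+x)\le\mathcal F_g(x,\xi'+w)+\mathcal F_h(x,\xi)+\tfrac12\|\xi-\xi'\|^2 .$$

*Proof.* Part (a) follows by expanding the definitions. For (b), use

$$\mathcal F_{\psi_1+\psi_2}(x,\xi_1+\xi_2)\le\mathcal F_{\psi_1}(x,\xi_1)+\mathcal F_{\psi_2}(x,\xi_2)$$

with $\psi_2=\frac12\|\cdot\|^2$, for which $\mathcal F_{\psi_2}(x,\xi_2)=\frac12\|x-\xi_2\|^2$. Take $\xi_2=x$ for $h$ and $\xi_2=x+\xi-\xi'$ for $g$. ∎

### 2.1 HOME-DC

Let $p>1$, $q:=p/(p-1)$, $\gamma>0$, $\Psi:=\frac1{p\gamma}\|\cdot\|^p$ and $J_q(\xi):=\|\xi\|^{q-2}\xi$, with $J_q(0):=0$. The HOME-DC function of (1.1) is

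$$\Phi_w(s):=\min_x\{g_w(x)+\Psi(s-x)\}-\min_x\{h(x)+\Psi(s-x)\}.$$

We denote the minimizers of the first and second problem by $v(s)$ and $u(s)$, respectively.

**Fact 3** [12, Sections 2 and 3].

**(a)** The maps $u$ and $v$ are single-valued and $L_p$-Lipschitz, where $L_p$ depends only on $p$. Moreover, $x=u(s)$ if and only if $\nabla\Psi(s-x)\in\partial h(x)$, and $x=v(s)$ if and only if $\nabla\Psi(s-x)\in\partial g_w(x)$.

**(b)** $\Phi_w$ is continuously differentiable, with $\nabla\Phi_w(s)=\nabla\Psi(s-v(s))-\nabla\Psi(s-u(s))$. If this gradient vanishes, then $u(s)=v(s)\in\operatorname{Stat}(\varphi_w)$.

**(c)** $\varphi_w(v(s))\le\Phi_w(s)\le\varphi_w(u(s))$.

**(d)** For $y\ne z$, the ratio of $\|\nabla\Psi(y)-\nabla\Psi(z)\|$ to $\max\{\|y\|,\|z\|\}^{p-2}\|y-z\|$ lies between two positive constants that depend only on $p$ and $\gamma$.

## 3 Nearly Stationary Values of DC Functions

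The next theorem controls the nearly stationary values of the difference $g-h$ by approximate subgradients of the sum $g+h$.

**Theorem 4 (Volume bound).** Let $\eta,\Lambda,R>0$. Let $f:=g+h$ on $\mathbf B_R$ and $f:=+\infty$ elsewhere. Let $\mathcal T$ be any set of triples $(X,\xi,w)$ with

$$\emptyset\ne X\subseteq\mathbf B_R,\qquad \xi,w\in\mathbf B_\Lambda,\qquad \mathcal G_w(\cdot,\xi)\le\eta\ \text{ on }X.$$

Define

$$
\begin{aligned}
W&:=\{(w,t):\ |t-\varphi_w(x)|\le\eta\ \text{ for some }(X,\xi,w)\in\mathcal T\text{ and }x\in X\},\\
U&:=\{\zeta\in\mathbf B_{4\Lambda}:\ \mathcal F_f(\cdot,\zeta)\le5\eta\ \text{ on }X\text{ for some }(X,\xi,w)\in\mathcal T\}.
\end{aligned}
$$

Then $|W|\le5\cdot8^{n+1}\,\eta\,|U|$.

*Proof.* We may assume $\mathcal T\neq\emptyset$. Put $\Omega:=\operatorname{dom}f$, and identify $(\zeta,t)\in\mathbb R^{n+1}$ with the affine function $\langle\zeta,\cdot\rangle+t$. For $T=(X,\xi,w)\in\mathcal T$, define on $\Omega$

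$$D_T:=\mathcal G_w(\cdot,\xi)+2\eta .$$

Then $D_T\ge2\eta$ on $\Omega$ and $D_T\le3\eta$ on $X$. Moreover, $D_T=f-z_T$ for the affine function

$$z_T:=\langle2\xi+w,\cdot\rangle-g^*(\xi+w)-h^*(\xi)-2\eta .$$

Set

$$M_T:=\{a\text{ affine}:\ \|\nabla a\|\le\Lambda,\ |a|\le D_T\text{ on }\Omega\},\qquad K_T:=z_T+\tfrac12M_T .$$

Each $M_T$ is compact. It contains every affine $a$ with $\|\nabla a\|\le\Lambda$ and $|a|\le2\eta$ on $\mathbf B_R$. Hence $|M_T|$ has a positive lower bound independent of $T$.

*Step 1: packing.* Let $z=(\zeta,t)\in K_T$. Then $\|\zeta\|\le4\Lambda$ and

$$\tfrac12D_T\le f-z\le\tfrac32D_T\quad\text{on }\Omega. \tag{3.1}$$

The first inequality gives $t\le-f^*(\zeta)$. For $x\in X$, the second gives

$$\mathcal F_f(x,\zeta)+\bigl(-f^*(\zeta)-t\bigr)=f(x)-z(x)\le5\eta .$$

Both terms on the left are nonnegative. Thus $\zeta\in U$ and $t\in[-f^*(\zeta)-5\eta,\,-f^*(\zeta)]$. By Fubini's theorem, pairwise disjoint sets $K_{T_1},\dots,K_{T_m}$ satisfy

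$$2^{-(n+1)}\sum_{i=1}^m|M_{T_i}|=\sum_{i=1}^m|K_{T_i}|\le5\eta|U|. \tag{3.2}$$

In particular, $m$ is bounded. Fix such a family with $m$ maximal.

*Step 2: covering.* Let $y=(w,t)\in W$ be generated by a triple $T$. By Lemma 2(a),

$$|g-h-y|=|\varphi_w-t|\le\mathcal G_w(\cdot,\xi)+2\eta=D_T\quad\text{on }\Omega. \tag{3.3}$$

For each $i$, fix a point $y_i\in W$ generated by $T_i$. By maximality, $K_T$ meets some $K_{T_i}$. Applying (3.1) to a common point gives $D_T\le3D_{T_i}$. Applying (3.3) to $y$ and to $y_i$ then gives

$$|y-y_i|\le D_T+D_{T_i}\le4D_{T_i}\quad\text{on }\Omega .$$

Since also $\|\nabla(y-y_i)\|\le2\Lambda$, we have $y\in y_i+4M_{T_i}$. Therefore $|W|\le4^{n+1}\sum_i|M_{T_i}|$, and (3.2) completes the proof. ∎

For fixed $\Lambda$, define the set of *nearly stationary values*

$$V_\eta(w):=\{t:\ \mathcal G_w(x,\xi)\le\eta\text{ and }|t-\varphi_w(x)|\le\eta\ \text{ for some }x\in\mathbb R^n,\ \xi\in\mathbf B_\Lambda\}.$$

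**Corollary 5 (Length of the nearly stationary values).** For all $\eta,\Lambda>0$,

$$\int_{\mathbf B_\Lambda}|V_\eta(w)|\,dw\le40\cdot32^n\,|\mathbf B_\Lambda|\,\eta .$$

*Proof.* Apply Theorem 4 to all admissible triples in which $X$ is a singleton, and use $|U|\le4^n|\mathbf B_\Lambda|$. The resulting bound does not depend on $R$, so we may let $R\to\infty$. ∎

The next corollary takes the place of strong convexity in the analysis of DCA.

**Corollary 6 (Small gaps force short steps).** For almost every $w\in\mathbb R^n$ and all $R,\Lambda>0$, there is $\eta_0>0$ with the following property. If $0\le\eta\le\eta_0$, $x,x'\in\mathbf B_R$, $\xi\in\mathbf B_\Lambda$, and both $\mathcal G_w(x,\xi)$ and $\mathcal G_w(x',\xi)$ are at most $\eta$, then $\|x-x'\|\le(2\eta)^{1/3}$.

*Proof.* It suffices to treat fixed integers $R,\Lambda$ and $w\in\mathbf B_\Lambda$. For $\eta>0$, apply Theorem 4 to all admissible triples with $X=\{x,x'\}$ and $\|x-x'\|>\eta^{1/3}$. Let $S_\eta$ be the set of vectors $w$ that occur in them. Since $2\eta|S_\eta|\le|W|$, we have $|S_\eta|\le20\cdot8^n|U|$.

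Let $\zeta\in U$. After exchanging $x$ and $x'$ if necessary, some coordinate satisfies $x_i-x_i'\ge\eta^{1/3}/\sqrt n$. With $\tau:=20\sqrt n\,\eta^{2/3}$, we obtain

$$f^*(\zeta+\tau e_i)+f^*(\zeta-\tau e_i)-2f^*(\zeta)\ge\tau(x_i-x_i')-10\eta\ge10\eta .$$

The function $f^*$ is convex and $R$-Lipschitz. Hence this second difference is nonnegative everywhere, and its integral along any line parallel to $e_i$ is at most $2R\tau^2$. By Markov's inequality,

$$|U|\le n(8\Lambda)^{n-1}\frac{2R\tau^2}{10\eta}=O(\eta^{1/3}).$$

Thus $\sum_j|S_{2^{-j}}|<\infty$, and almost every $w$ lies in only finitely many of these sets. Rounding $\eta>0$ up to a power of two proves the claim. The case $\eta=0$ follows by taking a limit. ∎

Stationary points can be counted in the same way; compare [10].

**Corollary 7 (Number of stationary points).** For almost every $w$, each bounded set contains finitely many points of $\operatorname{Stat}(\varphi_w)$. Under Assumption 1(b), $\mathbb E\,\#\operatorname{Stat}(\varphi_w)\le20(64L/\sigma)^n$.

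*Proof.* Fix $R$, and let $\Lambda$ bound the subgradients of $h$ on $\mathbf B_R$. For a closed cube $Q$, let $S(Q)$ be the set of $w\in\mathbf B_\Lambda$ for which $Q\cap\mathbf B_R$ contains a DC-stationary point. Apply Theorem 4 to the corresponding triples and let $\eta\downarrow0$. By compactness of $Q$ and lower semicontinuity of $\mathcal F_f$,

$$|S(Q)|\le20\cdot8^n\,|\{\zeta\in\mathbf B_{4\Lambda}:\partial f^*(\zeta)\cap Q\ne\emptyset\}|.$$

Sum over the cubes of a grid. The set $\partial f^*(\zeta)$ is a singleton for almost every $\zeta$, and each point lies in at most $2^n$ cubes. Hence $\sum_Q|S(Q)|\le20\cdot64^n|\mathbf B_\Lambda|$. As the mesh tends to zero, Fatou's lemma gives

$$\int_{\mathbf B_\Lambda}\#\bigl(\operatorname{Stat}(\varphi_w)\cap\mathbf B_R\bigr)\,dw\le20\cdot64^n|\mathbf B_\Lambda| .$$

The first claim follows by taking large integers $R$ and $\Lambda$. For the second, take $\Lambda=L$ and let $R\to\infty$. ∎

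## 4 DCA: Smoothed Complexity and Generic Convergence

### 4.1 Smoothed Complexity

We use only one property of DCA: its decrease at each iteration dominates the stationarity gap.

**Definition 8 (Certified descent).** Let $\theta\in(0,1]$ and $\Lambda>0$. A finite or infinite sequence $\{x^k\}\subseteq\operatorname{dom}g$ is *$(\theta,\Lambda)$-certified*, with residuals $\delta_k\ge0$, if there are $\xi^k\in\mathbf B_\Lambda$ such that

$$\mathcal G_w(x^k,\xi^k)\le\delta_k,\qquad\varphi_w(x^{k+1})\le\varphi_w(x^k)-\theta\delta_k .$$

Its *total decrease* is $\varphi_w(x^0)-\inf_k\varphi_w(x^k)$.

The total decrease never exceeds the initial optimality gap.

**Lemma 9 (DCA is certified).** Every step of (1.2) satisfies

$$\delta_k:=\varphi_w(x^k)-\varphi_w(x^{k+1})=\mathcal G_w(x^k,\xi^k)+\mathcal G_w(x^{k+1},\xi^k).$$

Hence a DCA sequence with $\|\xi^k\|\le\Lambda$ for all $k$ is $(1,\Lambda)$-certified.

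*Proof.* We have $\mathcal F_h(x^k,\xi^k)=0$ and $\mathcal F_g(x^{k+1},\xi^k+w)=0$. Evaluate (2.1) at $x^k$ and at $x^{k+1}$, and subtract. ∎

**Theorem 10 (Logarithmic smoothed complexity).** Let $w$ be uniform in $\mathbf B_\sigma$ with $0<\sigma\le\Lambda$, and let $0<\varepsilon<\Delta$. Let $N_\varepsilon(w)$ be the supremum of $\#\{k:\delta_k>\varepsilon\}$ over all $(\theta,\Lambda)$-certified sequences with total decrease at most $\Delta$. Then

$$\mathbb E\,N_\varepsilon\le\frac{80}{\theta}\Bigl(\frac{32\Lambda}{\sigma}\Bigr)^n\Bigl\lceil\log_2\frac{\Delta}{\theta\varepsilon}\Bigr\rceil .$$

In particular, let $N^{\rm DCA}_\varepsilon(w)$ be the same supremum over DCA sequences, with $\delta_k$ as in Lemma 9. Under Assumption 1(b),

$$\mathbb E\,N^{\rm DCA}_\varepsilon\le80\Bigl(\frac{32L}{\sigma}\Bigr)^n\Bigl\lceil\log_2\frac\Delta\varepsilon\Bigr\rceil . \tag{4.1}$$

*Proof.* Fix $\eta>0$ and consider the indices $k$ with $\eta/2<\delta_k\le\eta$. The intervals $(\varphi_w(x^k)-\theta\eta/2,\ \varphi_w(x^k)]$ are pairwise disjoint and lie in $V_\eta(w)$. Therefore

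$$\#\{k:\eta/2<\delta_k\le\eta\}\le\frac{2|V_\eta(w)|}{\theta\eta}. \tag{4.2}$$

The right-hand side does not depend on the sequence. By Corollary 5, its expectation is at most $80\,\theta^{-1}(32\Lambda/\sigma)^n$. Since $\delta_k\le\Delta/\theta$, it remains to sum over $\eta=2^j\varepsilon$ for $1\le j\le\lceil\log_2(\Delta/(\theta\varepsilon))\rceil$. ∎

The starting point and all choices in (1.2) may depend on $w$. In particular, (4.1) bounds the number of iterations that precede the usual stopping test $\varphi_w(x^k)-\varphi_w(x^{k+1})\le\varepsilon$.

**Remark 11 (Inexact steps and low rank).** Suppose that $\xi^k\in\mathbf B_\Lambda$ satisfies $\mathcal F_h(x^k,\xi^k)\le e_k$, and that $y^k$ solves the subproblem in (1.2) to within $e_k'$ in value. Let

$$m_k:=g_w(x^k)-g_w(y^k)-\langle\xi^k,x^k-y^k\rangle .$$

Then $\mathcal G_w(x^k,\xi^k)\le m_k+e_k+e_k'$ and $\varphi_w(y^k)\le\varphi_w(x^k)-m_k+e_k$. If $e_k+e'_k\le m_k/2$, any choice of $x^{k+1}$ with $\varphi_w(x^{k+1})\le\varphi_w(y^k)$ is certified, with $\delta_k=3m_k/2$ and $\theta=1/3$. This covers inexact DCA with relative errors, as well as boosted DCA [3].

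Suppose next that all subgradients of $h$ lie in a subspace $Y$, and that $w$ is uniform in $Y\cap\mathbf B_\sigma$. The proof of Theorem 4 can then be run with affine functions whose slopes lie in $Y$. Thus (4.1) holds with $\dim Y$ in place of $n$.

### 4.2 Generic Convergence

**Theorem 12 (Convergence for almost every linear perturbation).** For almost every $w\in\mathbb R^n$, every bounded infinite certified sequence has the following properties.

**(a)** As $\varepsilon\downarrow0$, $\#\{k:\delta_k>\varepsilon\}=O\bigl(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2\bigr)$. In particular, $\sum_k\delta_k^\alpha<\infty$ for every $\alpha>0$.

**(b)** If $g$ and $h$ are semialgebraic, then $\varphi_w(x^k)$ converges Q-linearly and $\delta_k\to0$ R-linearly.

**(c)** If the sequence is generated by DCA, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a point of $\operatorname{Stat}(\varphi_w)$. The convergence is R-linear if $g$ and $h$ are semialgebraic.

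Every bounded DCA sequence is certified, because $\partial h$ is bounded on bounded sets.

*Proof.* We may enlarge $\Lambda$, so it suffices to treat a fixed integer $\Lambda$ and $w\in\mathbf B_\Lambda$. Put $n_j(w):=2^j|V_{2^{-j}}(w)|$. By Corollary 5, the integrals of $n_j$ over $\mathbf B_\Lambda$ are uniformly bounded. By monotone convergence and Fatou's lemma, almost every $w$ satisfies

$$\sum_{j\ge2}\frac{n_j(w)}{j\log^2j}<\infty,\qquad\liminf_{j\to\infty}n_j(w)<\infty. \tag{4.3}$$

Fix such a $w$ for which Corollary 6 also holds. Since $\varphi_w$ is bounded below on bounded sets, $\varphi_w(x^k)$ decreases to a finite limit $\bar t$, and $\delta_k\to0$.

(a) By (4.3), $\sum_{j=2}^Jn_j(w)=O(J\log^2J)$. Together with (4.2), this gives the count. Summability follows by grouping the residuals dyadically.

(b) The function

$$\Gamma(t):=\inf\{\mathcal G_w(x,\xi):\ \varphi_w(x)=t,\ \xi\in\mathbf B_\Lambda\}$$

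is semialgebraic. A semialgebraic function of one variable has one-sided limits [6, Chapter 3], so $\mu:=\lim_{t\downarrow\bar t}\Gamma(t)/(t-\bar t)$ exists in $[0,\infty]$.

Suppose that $\mu=0$. Then, for each $K>0$, the interval $(\bar t,\bar t+K\eta)$ lies in $V_\eta(w)$ for all small $\eta$. Hence $n_j(w)\to\infty$, which contradicts (4.3). Thus there is $\mu'>0$ such that $\delta_k\ge\mu'(\varphi_w(x^k)-\bar t)$ for all large $k$. Consequently,

$$\varphi_w(x^{k+1})-\bar t\le(1-\theta\mu')(\varphi_w(x^k)-\bar t).$$

The claim about $\delta_k$ follows from $\theta\delta_k\le\varphi_w(x^k)-\bar t$.

(c) Take the residuals of Lemma 9. That lemma and Corollary 6 give $\|x^{k+1}-x^k\|\le(2\delta_k)^{1/3}$ for all large $k$. Finite length now follows from (a), and the rate follows from (b). Let $\bar x$ be the limit. Since subdifferential graphs are closed, any cluster point of $\{\xi^k\}$ belongs to $\partial g_w(\bar x)\cap\partial h(\bar x)$. ∎

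For instance, the components of the clustering problem in [12] are semialgebraic and Lipschitz. If the centers are restricted to a box, Theorems 10 and 12 apply to all runs of DCA on the perturbed problem.

### 4.3 Sharpness

**Theorem 13 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. For all $n$, $L$, $\Delta$ and $0<\sigma\le cL$, there are finite convex functions $g$ and $h$, with $h$ being $L$-Lipschitz, such that for all sufficiently small $\varepsilon$,

$$N_\varepsilon^{\rm DCA}(w)\ge\Bigl(\frac{cL}{\sigma}\Bigr)^n\ln\frac\Delta\varepsilon\qquad\text{for every }w\in\mathbf B_\sigma .$$

*Proof.* By scaling, we may take $L=1$. Let $K\ge8$ be an absolute constant, to be fixed below, and put $c:=1/(8K)$ and $\rho:=K\sigma\le1/8$. Choose a maximal $4\rho$-separated set $\{b_1,\dots,b_m\}\subseteq\mathbf B_{1/2}$. Comparing volumes gives $m\ge(8\rho)^{-n}=(c/\sigma)^n$.

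Let $t_1,\dots,t_m$ be the midpoints of $m$ equal subintervals of $[-\sigma,\sigma]$. Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ on $\mathbf B_1$ and supported in the interior of $\mathbf B_2$. Writing $y=(y_1,y')$, set

$$P_j(y):=t_jy_1+\frac\sigma\rho\Bigl(\frac{y_1^2}{m}+\|y'\|^2\Bigr),\qquad\psi(x):=\sum_{j=1}^m\chi\Bigl(\frac{x-b_j}\rho\Bigr)P_j(x-b_j).$$

The summands have disjoint supports in $\mathbf B_1$. On $\mathbf B_{2\rho}$ we have $|P_j|\le6\sigma\rho$, $\|\nabla P_j\|\le5\sigma$ and $\|\nabla^2P_j\|\le2\sigma/\rho$. Hence $\|\nabla^2\psi\|\le C/K$ with an absolute constant $C$. Fix $K\ge2C$.

Put $g:=\frac12\|\cdot\|^2+\psi$, which is strongly convex. Let $h(x):=\frac12\|x\|^2$ on $\mathbf B_1$ and $h(x):=\|x\|-\frac12$ elsewhere.

Given $w\in\mathbf B_\sigma$, choose $j$ with $|w_1-t_j|\le\sigma/m$. The solution $\bar y$ of $\nabla P_j(\bar y)=w$ has $\|\bar y\|\le\rho/\sqrt2$. Put $\bar x:=b_j+\bar y$ and $\lambda:=2/(Km)$. For $|t|\le\rho/4$ we have $\nabla\psi(\bar x+te_1)=w+\lambda te_1$.

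For $x^k\in\mathbf B_1$, the DCA step is the unique solution of $x^{k+1}+\nabla\psi(x^{k+1})-w=x^k$. Starting from $\bar x+te_1$ with $0<t\le\rho/4$, we therefore get

$$x^k=\bar x+(1+\lambda)^{-k}te_1,\qquad\varphi_w(x^k)-\varphi_w(\bar x)=\tfrac12\lambda t^2(1+\lambda)^{-2k}.$$

Fix $t$, independently of $w$, so that $\lambda t^2/2\le\Delta$. The number of decreases larger than $\varepsilon$ does not depend on $w$ and is asymptotic to $\ln(\Delta/\varepsilon)/(2\ln(1+\lambda))$. Finally, $1/(2\ln(1+\lambda))\ge Km/4\ge2m$. ∎

**Example 14 (The perturbation is needed).** Let $n=1$, $w=0$, $m\in\mathbb N$ and $\beta:=m\Delta/2$. Let $g(x):=x^2/(2\beta)+x/m$. Let $h(x):=x^2/(2\beta)$ for $|x|\le\beta$ and $h(x):=|x|-\beta/2$ otherwise. Then $h$ is $1$-Lipschitz and $\varphi_0(0)-\inf\varphi_0\le\Delta$. From $x^0=0$, DCA produces $x^k=-k\beta/m$ for $k\le m$, and each of these $m$ steps gains $\Delta/(2m)$. Thus the unperturbed complexity is of order $\Delta/\varepsilon$.

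The next example shows that the logarithmic bound does not come from a hidden inequality $\delta_k\ge\mu(\varphi_w(x^k)-\bar t)$.

**Example 15 (Q-linear convergence can fail on a set of positive measure).** For a dyadic rational $d\in(0,1)$ with reduced denominator $2^j$, put $j(d):=j$. Let $h$ be the conjugate of the function equal to

$$\sum_d4^{-j(d)^2}\max\{\xi-d,0\}$$

for $\xi\in[0,1]$ and to $+\infty$ elsewhere. Then $h$ is differentiable and $1$-Lipschitz, and $h'=d$ on an interval of length $4^{-j(d)^2}$. Let $g:=\frac32h$.

By the Borel–Cantelli lemma, almost every $w\in(0,\frac12)$ is irrational and satisfies $|d-2w|\ge4^{-j(d)}$ for all but finitely many $d$. Fix such a $w$. Starting with $\xi^0=1$, DCA gives $\xi^k=2w+(2/3)^k(1-2w)$.

Let $d_k$ be the unique dyadic rational in $(2w,\xi^k)$ for which $j_k:=j(d_k)$ is least. The sequence $j_k$ is nondecreasing and unbounded, and $j_k\le k\log_2\frac32+O(1)$. Hence $d_{k+1}=d_k$ infinitely often. Since $\varphi_w'=\frac12(h'-2w)$, all large indices of this kind satisfy

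$$\delta_k\le x^k-x^{k+1}\le\sum_{j>j_k}2^j4^{-j^2}\le8^{-j_k}4^{-j_k^2},\qquad\varphi_w(x^k)-\min\varphi_w\ge\tfrac12\,4^{-j_k}4^{-j_k^2}.$$

The values converge to $\min\varphi_w$, but the relative decrease tends to zero along a subsequence.

## 5 Descent Methods on HOME-DC

### 5.1 Descent with Bounded Step Sizes

With an exact oracle and the prescribed step sizes of [12, Section 4], IDEA satisfies, for some $c_0,\kappa>0$,

$$\Phi_w(s^{k+1})\le\Phi_w(s^k)-c_0\|\nabla\Phi_w(s^k)\|^2, \tag{5.1}$$

$$\|s^{k+1}-s^k\|\le\kappa\|\nabla\Phi_w(s^k)\|. \tag{5.2}$$

Summing (5.1) gives the usual $O(\varepsilon^{-2})$ bound. A random linear term improves the exponent from $2$ to $1$, and no further.

**Theorem 16 (Smoothed complexity of envelope descent).**

**(a)** Let $p\ge2$ and let Assumption 1(b) hold. Consider all sequences that satisfy (5.1) and $\|v(s^k)\|\le R$, and along which $\Phi_w$ decreases by at most $\Delta$. For $0<\varepsilon\le1$, the supremum of $\#\{k:\|\nabla\Phi_w(s^k)\|>\varepsilon\}$ over these sequences has expectation at most $C/\varepsilon$. The constant $C$ depends only on $n,p,\gamma,L,\sigma,R,\Delta,c_0$.

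**(b)** Let $n$, $p>1$, $\gamma$ and $\kappa$ be given. There is $c>0$ such that, for every small $\varepsilon>0$, there are a pair $(g,h)$, with $h$ being $1$-Lipschitz, and a point $s^0$ with the following property. For every $w\in\mathbf B_{1/8}$, every sequence that starts at $s^0$ and satisfies (5.2) has

$$\|\nabla\Phi_w(s^k)\|>\varepsilon\quad\text{and}\quad\varphi_w(v(s^k))\ge\inf\varphi_w+\tfrac1{16}\qquad\text{for all }k\le c/\varepsilon .$$

If the sequence also satisfies (5.1), it obeys the bounds in (a) with $R$ and $\Delta$ independent of $\varepsilon$.

**(c)** For almost every $w$, the following holds for all $p>1$ and $\gamma>0$. If $\{s^k\}$ is bounded, $\nabla\Phi_w(s^k)\to0$ and $s^{k+1}-s^k\to0$, then $u(s^k)$ and $v(s^k)$ converge to the same DC-stationary point.

*Proof.* (a) The letter $C$ denotes constants with the stated dependence. At most $\Delta/(c_0L^2)$ indices have $\|\nabla\Phi_w(s^k)\|>L$. Fix $r=2^{-i}L$ with $i\ge0$, and consider an iterate $s=s^k$ with $r/2<\|\nabla\Phi_w(s)\|\le r$. Write $u=u(s)$, $v=v(s)$ and

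$$\xi:=\nabla\Psi(s-u)\in\partial h(u),\qquad\xi':=\nabla\Psi(s-v)\in\partial g_w(v).$$

Then $\|\xi\|\le L$ and $\|\xi'\|\le2L$. Hence $M:=\max\{\|s-u\|,\|s-v\|\}$ lies in $(0,M_0]$, where $M_0:=(2\gamma L)^{q-1}$. Choose $m\in\{2^{-j}M_0:j\ge0\}$ with $m/2<M\le m$, and put $\lambda_m:=m^{p-1}/\gamma$. Both $\xi$ and $\xi'$ have norm at most $\lambda_m$. By Fact 3(d) and $p\ge2$,

$$\lambda_m\|u-v\|\le Cmr,\qquad r\le4\lambda_m\le Cm. \tag{5.3}$$

The function $h_m:=\inf_y\{h(y)+\lambda_m\|\cdot-y\|\}$ is convex and does not depend on $w$. It is finite whenever this value of $m$ occurs, because

$$h(u)+\langle\xi,\cdot-u\rangle\le h_m\le h(u)+\lambda_m\|\cdot-u\|.$$

Combining these inequalities with (5.3) and with $|\Psi(s-v)-\Psi(s-u)|\le\lambda_m\|u-v\|$, we obtain

$$\mathcal F_{h_m}(v,\xi)\le Cmr,\qquad|\Phi_w(s)-(g_w-h_m)(v)|\le Cmr .$$

Also, $\mathcal F_g(v,\xi'+w)=0$ and $\|\xi-\xi'\|^2\le r^2\le Cmr$.

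Let $V^m_\eta(w)$ be the set of nearly stationary values for the pair $(g+\frac12\|\cdot\|^2,\ h_m+\frac12\|\cdot\|^2)$, with $\Lambda=L+R$. By Lemma 2(b), there is a constant $C_1$ such that

$$\bigl(\Phi_w(s^k)-c_0r^2/4,\ \Phi_w(s^k)\bigr]\subseteq V^m_{C_1mr}(w).$$

By (5.1), these intervals are pairwise disjoint. Their number is therefore at most $4(c_0r^2)^{-1}\sum_m|V^m_{C_1mr}(w)|$, where the sum runs over those $m$ for which $h_m$ is finite. The constant in Corollary 5 does not depend on the pair, so this quantity has expectation at most $Cr^{-2}\sum_mmr\le C/r$. Summing over the levels $r>\varepsilon$ proves (a).

(b) Put $s^0:=\gamma^{q-1}J_q(e_1/2)$, so that $\nabla\Psi(s^0)=e_1/2$. Choose $r_0\in(0,1]$ such that $\|\nabla\Psi-e_1/2\|\le1/4$ on $s^0+\mathbf B_{2r_0}$. For $0<\tau\le r_0$, let

$$g(x):=\|x\|+\tfrac12\|x+e_1/2\|^2,\qquad h(x):=\|x-\tau e_1\|.$$

Then $\partial g_w(0)=\mathbf B_1+e_1/2-w$ and $\partial h(\tau e_1)=\mathbf B_1$. By Fact 3(a), $v(s)=0$ and $u(s)=\tau e_1$ for all $s\in s^0+\mathbf B_{r_0}$. By Fact 3(b) and (d), there are $c_1,c_2>0$, depending only on $p$ and $\gamma$, such that

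$$c_1\tau\le\|\nabla\Phi_w(s)\|\le c_2\tau\qquad\text{on }s^0+\mathbf B_{r_0}.$$

Take $\tau:=2\varepsilon/c_1$. By (5.2), the iterates remain in this ball for all $k\le r_0/(\kappa c_2\tau)$. Moreover,

$$\varphi_w(0)-\varphi_w(-e_1/2)=\tfrac18-\tfrac12w_1\ge\tfrac1{16}.$$

If (5.1) holds, Fact 3(c) gives $\varphi_w(v(s^k))\le\Phi_w(s^k)\le\Phi_w(s^0)\le\varphi_w(\tau e_1)$. The last value is bounded uniformly in $\tau$ and $w$. Since $\varphi_w(x)\ge\frac12\|x+e_1/2\|^2-\|x\|/8-1$, this yields $R$ and $\Delta$ independent of $\varepsilon$.

(c) The sequence $v(s^k)$ is bounded and its increments tend to zero, so its set of cluster points is connected. By Fact 3(b), this set lies in $\operatorname{Stat}(\varphi_w)$, and $u(s^k)-v(s^k)\to0$. By Corollary 7, the set is a singleton. ∎

Part (c) also applies to the inexact and nonmonotone versions of IDEA, under the hypotheses of the convergence theorems in [12].

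### 5.2 IDEA with Relifting

In Theorem 16(b), the center $s^k$ drifts slowly while both proximal points stay fixed. This can be avoided by projecting to the primal variable and lifting again. The lift $x\mapsto x+\gamma^{q-1}J_q(\xi)$ is used in [12] to describe the critical points of HOME-DC. Here it becomes a step of the method.

> **Algorithm 1 (IDEA with relifting).** Choose $x^0\in\operatorname{dom}g$. For $k=0,1,\dots$:
>
> 1. Choose $\xi^k\in\partial h(x^k)$ and set $s^k:=x^k+\gamma^{q-1}J_q(\xi^k)$.
> 2. Choose any $\hat s^k$ with $\Phi_w(\hat s^k)\le\Phi_w(s^k)$.
> 3. Set $x^{k+1}:=v(\hat s^k)$.

Step 2 may be a monotone IDEA or L-BFGS step, or simply $\hat s^k=s^k$. With the last choice, the method is proximal DCA [2] for $p=2$. For other orders it has the form of the anisotropic proximal gradient step of [13].

**Theorem 17 (Logarithmic complexity with relifting).** Let $p\ge2$.

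**(a)** Let Assumption 1(b) hold and let $0<\varepsilon^2<2\Delta$. Consider all runs of Algorithm 1 with $\|x^k\|\le R$ and total decrease at most $\Delta$. The supremum of $\#\{k:\|\nabla\Phi_w(s^k)\|>\varepsilon\}$ over these runs has expectation at most

$$80\,\ell\,\Bigl(\frac{32(L+R)}\sigma\Bigr)^n\Bigl\lceil\log_2\frac{2\ell\Delta}{\varepsilon^2}\Bigr\rceil,$$

where $\ell$ depends only on $p,\gamma,L,\Delta$.

**(b)** For almost every $w$, every bounded run that satisfies $\|\hat s^k-s^k\|\le\kappa\|\nabla\Phi_w(s^k)\|$ for some $\kappa$ has $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a DC-stationary point. The convergence is R-linear if $g$ and $h$ are semialgebraic.

*Proof.* (a) Fix $k$ and write $x=x^k$, $\xi=\xi^k$, $s=s^k$, $v=v(s)$ and $\xi':=\nabla\Psi(s-v)\in\partial g_w(v)$. Since $\nabla\Psi(s-x)=\xi$, Fact 3 gives $u(s)=x$ and $G_k:=\nabla\Phi_w(s)=\xi'-\xi$. Consequently,

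$$
\begin{aligned}
d_k:=\varphi_w(x)-\Phi_w(s)&=g_w(x)-g_w(v)+\Psi(s-x)-\Psi(s-v)\\
&=\mathcal F_g(x,\xi'+w)+\mathcal F_\Psi(s-x,\xi').
\end{aligned}
$$

By Fact 3(c) and Step 2, $\varphi_w(x^{k+1})\le\varphi_w(x^k)-d_k$. In particular, $d_k\le\Delta$.

Because $p\ge2$, the map $\nabla\Psi$ has a Lipschitz constant $\ell\ge\max\{1,2\Delta\}$ on the ball of radius $1+(\gamma L)^{q-1}$. Hence

$$\mathcal F_\Psi(s-x,\xi')=\sup_e\{\langle\xi',e\rangle-\Psi(s-x+e)+\Psi(s-x)\}\ge\sup_{\|e\|\le1}\Bigl\{\langle G_k,e\rangle-\frac\ell2\|e\|^2\Bigr\}.$$

If $\|G_k\|>\ell$, the right-hand side would exceed $\ell/2\ge\Delta\ge d_k$, which is impossible. Thus it equals $\|G_k\|^2/(2\ell)$, and Lemma 2(b) gives

$$\widetilde{\mathcal G}_w(x,\xi+x)\le\mathcal F_g(x,\xi'+w)+\tfrac12\|G_k\|^2\le\ell d_k=:\delta_k .$$

The run is therefore $(1/\ell,\,L+R)$-certified for the pair in Lemma 2(b), and $\|G_k\|^2\le2\delta_k$. Apply Theorem 10 with $\varepsilon^2/2$ in place of $\varepsilon$.

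(b) A bounded run has bounded subgradients $\xi^k$ and finite total decrease, so the argument in (a) shows that it is certified. By Fact 3(d) and $p\ge2$, we have $\|x^k-v(s^k)\|^{p-1}\le C\|G_k\|$. Hence

$$\|x^{k+1}-x^k\|\le L_p\kappa\|G_k\|+\|v(s^k)-x^k\|\le C'\delta_k^{1/(2p-2)}.$$

Theorem 12(a) and (b), applied to the pair in Lemma 2(b), give finite length and the rate. Finally, $\xi^k\in\partial h(x^k)$ and $\xi^k+G_k\in\partial g_w(v(s^k))$, where $G_k\to0$ and $v(s^k)-x^k\to0$. Passing to a convergent subsequence of $\{\xi^k\}$ shows that the limit is DC-stationary. ∎

**Remark 18 (The restriction $p\ge2$ is needed).** Let $1<p<2$, $n=1$, $g(x)=x^2/2$, $h=0$, $\hat s^k=s^k$ and $x^0>w$. Then $y_k:=x^k-w$ satisfies $y_k-y_{k+1}=(\gamma y_{k+1})^{q-1}$, and $\nabla\Phi_w(s^k)=y_{k+1}$. Since $q>2$, crossing the interval $(\varepsilon,2\varepsilon]$ takes at least a constant times $\varepsilon^{-(q-2)}$ iterations, for every $w$.

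## 6 Conclusion

We showed that a random linear term makes the iteration complexity of DCA logarithmic in the accuracy, for every closed proper convex $g$ and every Lipschitz convex $h$. For almost every linear term, all bounded DCA sequences converge. For orders $p\ge2$ and bounded iterates, descent on HOME-DC with bounded step sizes has smoothed complexity of order $1/\varepsilon$, and relifting restores the logarithmic bound.

These results count outer iterations and concern DC-stationary points of the perturbed problem, which need not be local minimizers. Theorem 16(b) does not cover line searches with unbounded step sizes. We leave two questions open. The first is whether the factor $(L/\sigma)^n$ is needed when the starting point is fixed before $w$ is drawn. The second is whether the iterates of DCA converge R-linearly for almost every $w$ without semialgebraicity.
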